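# A TRADING-CYCLE ALGORITHM FOR SUBMODULAR FLOWS

Claude

*Autonomous unpublished manuscript*

Cunningham and Frank proved that, given an oracle for minimizing certain submodular functions, the optimal submodular flow problem with integer weights and its dual can be solved combinatorially in polynomial time. A short, self-contained proof is given here, with the same oracle, for crossing submodular functions and arbitrary real or infinite bounds. The algorithm walks along best arrows of the auxiliary digraph. If the walk closes a circuit, it augments the flow; if the walk gets stuck, it raises the potential of the last node. One exchange lemma underlies both the validity of these steps and the bound on their number.

**1. Introduction.** The submodular flows of Edmonds and Giles [2] are a common generalization of network flows, polymatroid intersections and directed cut coverings. In [1] Cunningham and Frank gave the first combinatorial algorithm which, for integer weights and given a minimizing oracle, finds an optimal submodular flow and an integral optimal dual solution in polynomial time.

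Their proof has several layers. Two truncation lemmas replace the crossing submodular function by a fully submodular one. Faces of the polyhedron are shown to be submodular flow polyhedra, and their exchange capacities are determined. Frank's maximal submodular flow algorithm [5], whose analysis is quoted, is then run on these faces within a primal-dual method, and the weights are scaled. The starting flow is also taken from [5].

Later work has simplified or replaced these layers. Push-relabel methods for the unweighted problem were given by Fujishige and Zhang [7] and by Frank and Miklós [6], and the former was combined with cost scaling in [10]. Schrijver [15] treats the subject through polymatroid intersection. There are also algorithms based on capacity scaling [3] and on cancelling circuits [18]. Closest to the present paper are the two cancelling algorithms of Iwata, McCormick and Shigeno [11]. One selects circuits by an assignment problem and cancels them lexicographically; the other extends a network flow algorithm of Goldberg.

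Our purpose is a shorter proof, and we claim no gain in speed over these later algorithms. We keep the nodes in one list, sorted by potential. Each node points along an arrow of largest reduced weight, and the list decides between jumping arrows. Any circuit of such arrows can be used as it stands. Three facts are needed: the augmented flow is feasible, it is no farther from satisfying the optimality criteria, and a saturated arrow stays away until the potential of its head changes. For jumping arrows all three follow from one exchange lemma, which holds directly for crossing submodular functions. As a result there are no truncations, faces, distance labels or shortest augmenting paths, and no maximum flow or assignment subproblems. The only outside results used are linear programming duality and the Bellman–Ford algorithm.

Several ingredients are borrowed. Scaling a tolerance on the reduced weights is the method of Goldberg and Tarjan [9]. Measuring progress by the nodes that violate the tolerance follows Goldberg [8], and [11] already carries Goldberg's approach over to submodular flows. (Our description of [11] rests on its abstract; individual steps below may have counterparts there.) Lemma 2 is a form of the exchange argument behind the lexicographic rule of Schönsleben [14] and Lawler and Martel [13]. The pointing rule is modelled on Gale's top trading cycles [16]. A common priority list is known to keep such trades feasible under M-convex constraints [17], and [12] contains matroid analogues of Lemma 3. Lemma 4 is essentially due to Frank [4], and the reductions in §6 are of a standard kind. What we offer is the combination of these ideas in §4 and its short analysis.

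Let $G=(V,E)$ be a loopless digraph with $n\ge2$ nodes and $m\ge1$ arrows, possibly parallel. A *$u\bar v$-set* is a subset of $V$ that contains $u$ and misses $v$. Two sets *cross* if they meet and their union is not $V$. A function $b:2^V\to R\cup\{+\infty\}$ with $b(\emptyset)=b(V)=0$ is *crossing submodular* if $b(X)+b(Y)\ge b(X\cap Y)+b(X\cup Y)$ whenever $X$ and $Y$ cross. We write $\chi_X$ for the incidence vector of $X$, and $z(X)$ for $\sum(z(v):v\in X)$. For $x\in R^E$, the vector $\lambda_x\in R^V$ gives the inflow minus the outflow at each node.

**2. Submodular flows.** Let $b$ be crossing submodular, let $d\in R^E$, and let $f\le g$ be bounds on the arrows, where $f$ may take the value $-\infty$ and $g$ the value $+\infty$. The problem is

$$\max dx\quad\text{subject to}\quad \lambda_x(X)\le b(X)\ \text{ for } X\subseteq V;\qquad f\le x\le g. \tag{1}$$

Its feasible solutions are the *submodular flows*. Its dual is

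$$\begin{gathered}\min\ \sum_X b(X)y(X)+gp-fq\quad\text{subject to}\quad y,p,q\ge0,\\ \sum_X y(X)\big(\chi_X(v)-\chi_X(u)\big)+p(e)-q(e)=d(e)\quad\text{for } e=uv\in E,\end{gathered}\tag{2}$$

where a variable with an infinite objective coefficient is fixed at zero. For $z\in R^V$ put

$$\epsilon_z(u,v)=\min\big(b(X)-z(X):X\text{ a }u\bar v\text{-set}\big),\qquad \epsilon_z(u,u)=\infty .$$

As in [1], an *oracle* supplies this value and a minimizing set. The set is needed only for writing down the dual solution.

THEOREM 1 (Cunningham–Frank). *Let $d$ be integer-valued, and let $K$ be a positive integer with $|d(e)|<2^K$ for all $e$. Given the oracle, a combinatorial algorithm finds that* (1) *is infeasible, or finds that it is unbounded, or finds an optimal solution $x$ of* (1) *and an integer-valued optimal solution of* (2). *If the finite values of $b,f,g$ are integers, then $x$ is integer-valued. The number of oracle calls and arithmetic operations is polynomial in $n,m,K$, independently of $b,f,g$.*

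We shall see that, from a given submodular flow, the algorithm makes at most

$$n(n^2+2m)(K+L),\qquad L=\lfloor\log_2\min(n,2m)\rfloor+1, \tag{3}$$

flow changes and potential changes together. This is within the order $Kmn^3$ obtained in [1]. Also as in [1], once a submodular flow is known, the oracle is called only at vectors $\lambda_x$ with $x$ feasible.

For real $d$ the same algorithm is finite, and only the time bound and the integrality of the dual solution are lost. Hence we obtain both halves of the Edmonds–Giles theorem: when the optimum exists, it is attained by an integral vector in (2) if $d$ is integral, and in (1) if $b,f,g$ are integral.

Call $z\in R^V$ a *base* if $z(V)=0$ and $z(X)\le b(X)$ for all $X$, and call $X$ *tight* if equality holds. For a base, $\epsilon_z(u,v)\ge0$, with equality exactly when there is a tight $u\bar v$-set.

LEMMA 2. *Let $z$ be a base, let $u\ne v$, and let $z'=z+\Delta(\chi_u-\chi_v)$, where $\Delta$ is finite and $0<\Delta\le\epsilon_z(u,v)$. Then $z'$ is a base and $\epsilon_{z'}(u,v)=\epsilon_z(u,v)-\Delta$. Moreover, $\epsilon_{z'}(s,t)=\epsilon_z(s,t)$ whenever $\epsilon_z(u,t)=0$ or $\epsilon_z(s,v)=0$.*

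PROOF. The first two assertions follow from the definition of $\epsilon_z$. So $\gamma=b-z$ and $\gamma'=b-z'$ are nonnegative and crossing submodular. They differ only on *separating* sets, those containing exactly one of $u,v$. It is enough to replace each separating $s\bar t$-set $X$ by a nonseparating $s\bar t$-set on which neither function is larger.

If $\epsilon_z(u,t)=0$, take a tight $u\bar t$-set $T$. It contains $v$, because $\epsilon_z(u,v)>0$, so $\gamma(T)=\gamma'(T)=0$. The sets $X,T$ share one of $u,v$ and both miss $t$. Thus they cross, and

$$\gamma(X\cup T)\le\gamma(X)+\gamma(T)-\gamma(X\cap T)\le\gamma(X).$$

The same holds for $\gamma'$, so $X\cup T$ will serve.

If $\epsilon_z(s,v)=0$, take a tight $s\bar v$-set $T$. It misses $u$, so again $\gamma(T)=\gamma'(T)=0$. Now $X,T$ share $s$ and their union misses one of $u,v$. In the same way, $X\cap T$ will serve. ∎

Arrange the nodes in a *list*, and write $s\prec t$ if $s$ comes before $t$. For a base $z$, let $\phi_z(s)$ be the first node $t$ with $\epsilon_z(s,t)>0$. It may be $s$ itself.

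LEMMA 3. *Suppose that $v=\phi_z(u)$ in Lemma 2. Then for every node $s$,*

(a) $\phi_{z'}(s)\succeq\phi_z(s)$;

(b) $\epsilon_{z'}(s,t)=\epsilon_z(s,t)$ *for all $t\preceq\phi_z(s)$ with $t\neq v$.*

PROOF. Let $t\preceq\phi_z(s)$. If $t\prec v$ then $\epsilon_z(u,t)=0$, and if $v\prec\phi_z(s)$ then $\epsilon_z(s,v)=0$. By Lemma 2, therefore, $\epsilon_z(s,t)$ can change only when $t=v=\phi_z(s)$. Both assertions follow. ∎

**3. Optimality criteria.** For a submodular flow $x$, tight sets, $\epsilon$ and $\phi$ refer to the base $\lambda_x$. The auxiliary digraph $H_x$ on $V$ has the following arrows.

(i) For $e=uv\in E$ with $x(e)<g(e)$: a *forward* arrow $uv$ of capacity $g(e)-x(e)$ and weight $d(e)$.

(ii) For $e=uv\in E$ with $x(e)>f(e)$: a *backward* arrow $vu$ of capacity $x(e)-f(e)$ and weight $-d(e)$.

(iii) For $u\neq v$ with $\epsilon(u,v)>0$: a *jumping* arrow $uv$ of capacity $\epsilon(u,v)$ and weight $0$.

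The weight of an arrow $a$ is written $d(a)$. Given a *potential* $\pi\in R^V$, the *reduced weight* of an arrow $a=uv$ of $G$ or $H_x$ is $d_\pi(a)=d(a)+\pi(u)-\pi(v)$. Circuits are directed and simple. The weight $d(C)$ of a circuit equals the sum of its reduced weights.

No jumping arrow leaves a tight set. Also, the union and intersection of two crossing tight sets are tight, since $b-\lambda_x$ is nonnegative and crossing submodular.

LEMMA 4. *If no jumping arrow leaves $S$, where $\emptyset\ne S\ne V$, then one can find in polynomial time tight sets, not necessarily distinct, whose incidence vectors add up to $\chi_S$ plus a constant vector.*

PROOF. Split $S$ into the components formed by the jumping arrows inside it, ignoring directions. It suffices to treat one component $A$. No jumping arrow leaves $A$, so for $u\in A$ and $v\notin A$ the oracle gives a tight $u\bar v$-set $T_{uv}$.

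Fix $v$. If $uu'$ is a jumping arrow in $A$, then $u'\in T_{uv}\cap T_{u'v}$. Hence the sets $T_{uv}$ can be ordered so that each one after the first meets the union of its predecessors. All of them miss $v$, so their union $T_v$ is tight.

The sets $V\setminus T_v$ $(v\notin A)$ have tight complements, and their union is $V\setminus A$. When two such sets meet, their complements cross, so we may replace the two by their union. This ends in a partition $Y_1,\dots,Y_k$ of $V\setminus A$ into sets with tight complements, and $\sum_i\chi_{V\setminus Y_i}=\chi_A+(k-1)\chi_V$. ∎

THEOREM 5. *If $x$ is a submodular flow and $H_x$ has no circuit of positive weight, then $x$ is optimal. An optimal solution of* (2), *integer-valued if $d$ is, can then be found with the oracle in polynomial time.*

PROOF. Let $\pi(v)$ be the largest weight of a path of $H_x$, possibly trivial, ending at $v$. Then $d_\pi\le0$ on $H_x$. Let $\pi_0<\dots<\pi_k$ be the values of $\pi$. For $i\geq1$ no jumping arrow leaves $S_i=\{v:\pi(v)\ge\pi_i\}$. Starting from $y=0$, add $\pi_i-\pi_{i-1}$ to $y(X)$ for each set $X$ that Lemma 4 gives for $S_i$. Then $\sum y(X)\chi_X-\pi$ is constant, so $y$ satisfies the equations of (2) together with

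$$p(e)=\max(d_\pi(e),0),\qquad q(e)=\max(-d_\pi(e),0).$$

If $y(X)>0$ then $X$ is tight. If $p(e)>0$ then $e$ has no forward arrow, so $x(e)=g(e)$. Likewise $q(e)>0$ implies $x(e)=f(e)$. Thus $(y,p,q)$ is feasible and complementary to $x$. ∎

The dual feasibility criterion of [1] is a by-product, although we shall not need it. Replace all finite values of $b,f,g$ by $0$. This preserves crossing submodularity and the constraints of (2), and makes $x=0$ feasible. Then (2) is feasible if and only if the resulting digraph $H_0$ has no positive circuit. Sufficiency is Theorem 5. Conversely, for a feasible solution of (2), the potential $\pi=\sum y(X)\chi_X$ has $d_\pi\le0$ on $H_0$.

**4. The algorithm.** Let $x$ be a submodular flow and $\pi$ a potential. Let $\mu_\pi(u)$ be the maximum of $0$ and the reduced weights of the arrows of $H_x$ leaving $u$. The list *agrees* with $\pi$ if $\pi$ is nondecreasing along it. In that case the maximum of $0$ and the reduced weights of the jumping arrows leaving $u$ is

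$$\pi(u)-\pi(\phi(u)). \tag{4}$$

So when $\mu_\pi(u)>0$, there is an arrow leaving $u$ that has reduced weight $\mu_\pi(u)$ and, if it is jumping, ends at $\phi(u)$. We call it a *top arrow*.

To *augment* by $\Delta$ along a circuit is to add $\Delta$ to $x(e)$ for each of its forward arrows and subtract $\Delta$ from $x(e)$ for each of its backward arrows. This increases $dx$ by $\Delta$ times the weight of the circuit.

LEMMA 6. *Let the list agree with $\pi$. Let $C$ be a circuit of $H_x$ on which $d_\pi>0$ and whose jumping arrows all have the form $u\phi(u)$. Augment along $C$ by a finite $\Delta>0$ that exceeds no capacity on $C$. Then*

(a) *the result is a submodular flow, and each capacity on $C$ drops by $\Delta$;*

(b) *no $\phi(s)$ moves earlier in the list;*

(c) *no $\mu_\pi(s)$ increases.*

PROOF. The forward and backward arrows of one $e\in E$ have opposite reduced weights, so $C$ contains at most one of them. Thus the bounds $f,g$ are respected, and the forward and backward capacities on $C$ drop by $\Delta$.

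Since $C$ is a circuit, $\lambda_x$ changes by the sum of $\Delta(\chi_u-\chi_v)$ over the jumping arrows $uv$ of $C$. Add these terms one at a time. Suppose that Lemma 3 has applied to every term so far. By its part (a), each jumping arrow $st$ of $C$ still has $t\preceq\phi(s)$. By its part (b), the terms of the other arrows have not altered $\epsilon(s,t)$, since the heads on $C$ are distinct. In particular the next arrow $uv$ has its original capacity, so $v=\phi(u)$ still holds, and Lemmas 2 and 3 apply to it as well. This proves (a) and (b).

By (b), the quantity (4) does not increase. A new forward or backward arrow is the reverse of an arrow of $C$, so its reduced weight is negative. This proves (c). ∎

The input to the following procedure is a number $\delta>0$, a submodular flow $x$, a potential $\pi$ and a list, such that

$$\pi/\delta\text{ is integer-valued},\qquad\text{the list agrees with }\pi,\qquad\mu_\pi\le2\delta. \tag{5}$$

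A node $u$ is *bad* if $\mu_\pi(u)>\delta$.

*Inner Algorithm.* While there is a bad node, start at one and follow top arrows until one of two things happens.

*Flow change.* The walk closes a circuit $C$. Augment along $C$ by its least capacity. If that capacity is infinite, stop: (1) is unbounded.

*Potential change.* The walk reaches a node $w$ with $\mu_\pi(w)=0$. *Raise* $w$: move it past the later nodes of the list that have the same potential, and then add $\delta$ to $\pi(w)$.

The verdict of unboundedness is correct by Lemma 6(a), since $d(C)>0$. A flow change increases no value of $\mu_\pi$. After a potential change, $\mu_\pi(w)\le\delta$ and no other value has increased. The list still agrees with $\pi$, because all potentials are multiples of $\delta$. Hence (5) is maintained, and the set of bad nodes can only shrink.

LEMMA 7. *In a run of consecutive iterations that all begin with the same set $B$ of bad nodes, no node is raised twice.*

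PROOF. Let $\sigma$ be the potential at the start of the run. Put $h(u)=2\delta$ for $u\in B$ and $h(u)=\delta$ otherwise. We show by induction that, throughout the run, the list agrees with $\sigma$ and the current flow has $\mu_\sigma\le h$. Both hold at the start.

Call a node *fresh* if it has not yet been raised in this run. A top arrow $a=uv$ satisfies

$$d_\pi(a)=\mu_\pi(u)>h(u)-\delta\ge d_\sigma(a)-\delta .$$

If $u$ were fresh and $v$ were not, we would have $d_\pi(a)\le d_\sigma(a)-\delta$. So top arrows lead from fresh nodes to fresh nodes. The nodes of $B$ are fresh, since a bad node is never raised. Hence the whole walk is fresh, and no node is raised a second time.

In a flow change, then, $d_\sigma=d_\pi>0$ on $C$, and Lemma 6(c) applied to $\sigma$ preserves $\mu_\sigma\le h$. A potential change does not affect $\mu_\sigma$. Each node $v$ that $w$ passes has $\sigma(w)\le\sigma(v)\le\pi(v)=\pi(w)=\sigma(w)$, so the list continues to agree with $\sigma$. ∎

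THEOREM 8. *Given* (5), *the Inner Algorithm stops within $n(n^2+2m)$ iterations. It either finds that* (1) *is unbounded or ends with $\mu_\pi\le\delta$.*

PROOF. When $w$ is raised, the bad nodes form a nonempty subset of $V\setminus\{w\}$. This set only shrinks, so by Lemma 7 each node is raised at most $n-1$ times.

By Lemma 6(a), each augmentation removes some arrow $a=uv$ of $C$ from $H_x$.

*Claim.* The arrow $a$ does not return before $v$ is raised.

If $a$ is forward or backward, then $d_\pi(a)$ stays positive until $v$ is raised. Until then the reverse of $a$ is not a top arrow, and so $a$ cannot return. If $a$ is jumping, then $\phi(u)\succ v$ after its removal, by Lemma 6(b). That is, every $t$ with $\epsilon(u,t)>0$ comes after $v$. Later flow changes preserve this, again by Lemma 6(b). So does raising a node other than $v$, which can only move that node later. The claim follows.

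There are $2m+n(n-1)$ possible arrows, and each is removed in this way at most $n$ times. There are at most $n(n-1)$ potential changes, and at most one iteration detects unboundedness. The total is at most $n(n^2+2m)$. ∎

**5. Scaling.** Suppose that a submodular flow $x$ is known.

*Scaling Algorithm.*

*Step 1.* Put $\pi=0$ and $\delta=2^{K-1}$, and list the nodes in any order.

*Step 2.* Test $H_x$ for a positive circuit by the Bellman–Ford algorithm. If there is none, apply Theorem 5 and stop.

*Step 3.* Apply the Inner Algorithm, halve $\delta$, and return to Step 2.

PROOF OF THEOREM 1, GIVEN A STARTING FLOW. Condition (5) holds after Step 1, and by Theorem 8 it holds again after each halving. If Step 3 has been completed $K+L$ times, then every reduced weight is at most $2^{-L}$.

Suppose that a positive circuit remains, and take one with fewest arrows. It uses each $e\in E$ at most once. It has no two consecutive jumping arrows $uv,vw$: if $u=w$ its weight would be zero, and otherwise $uw$ would be a jumping arrow giving a shortcut. So it has at most $\min(n,2m)<2^L$ arrows. Its weight is then an integer strictly between $0$ and $1$, which is impossible. Hence the algorithm stops, and (3) holds.

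An iteration takes at most $n^2$ oracle calls and $O(n^2+m)$ other operations. If $b,f,g$ and the starting flow are integral, then so are all finite capacities and all later flows. ∎

For real $d$, choose $K$ in the same way. After $i$ completions of Step 3 every circuit has weight at most $n2^{K-i}$. Only finitely many numbers can occur as circuit weights, so the algorithm is still finite.

**6. Finding a starting flow.** It remains to find a submodular flow, integral if $b,f,g$ are, or to show that none exists. In [1] this is done by citing [5]. Here it takes two runs of the Scaling Algorithm with $K=1$, in which no dual solution is needed. Fix a node $r$.

*From a base to a flow.* Suppose that a base $z$ is known. Let $x^0(e)$ be the point of $[f(e),g(e)]$ nearest to $0$, and put $\eta=z-\lambda_{x^0}$. For each $v\ne r$ add an *artificial* arrow, directed from $r$ to $v$ if $\eta(v)\ge0$ and from $v$ to $r$ otherwise. Give it bounds $0$ and $|\eta(v)|$ and weight $-1$, and give the original arrows weight $0$.

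With the artificial arrows at their upper bounds, $x^0$ extends to a submodular flow with net inflow $z$. Optimize from there. The objective is at most $0$, and its maximum is $0$ exactly when (1) is feasible. In that case the optimal flow restricts to a feasible solution of (1).

*Finding a base.* Let $V_1,V_2$ be disjoint copies of $V\setminus\{r\}$, and write $X_1,X_2$ for the copies of $X\subseteq V\setminus\{r\}$. On the ground set $W=V_1\cup V_2\cup\{r\}$ define

$$b^*(X_1)=b(X),\qquad b^*(X_2)=b(V\setminus X),\qquad b^*(W)=0,$$

and let $b^*=\infty$ on all other sets. Two crossing sets of finite value lie in the same copy, and the corresponding arguments of $b$ cross in $V$. Hence $b^*$ is crossing submodular.

For each $v\ne r$ draw an arrow $v_2v_1$ with infinite bounds, and call its flow $z(v)$. Define $z(r)$ by $z(V)=0$. The net inflow is then $z(X)$ on $X_1$ and $z(V\setminus X)$ on $X_2$. So the submodular flows of this new problem are exactly the bases of $b$.

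A base of $b^*$ is at hand. Compute $M=-\min_X b(X)\ge0$ by calling the oracle at the zero vector. Put $-M$ on each node of $V_1\cup V_2$ and $2(n-1)M$ on $r$. The preceding construction, with $x^0=0$, now finds a base of $b$ or shows that there is none. In the latter case (1) is infeasible. Both runs preserve integrality when the data are integral.

*The oracle for $b^*$.* In the run for $b^*$, every circuit used has positive weight. It therefore contains the backward arrow of an artificial arrow, whose capacity is at most $M$. So the exchange capacities $\epsilon^*$ at a base $z^*$ of $b^*$ are needed only after truncation at $M+1$.

Those with tail $r$ are infinite. For a tail $u_1$ put $z(v)=z^*(v_1)$, and for a tail $u_2$ put $z(v)=-z^*(v_2)$, in each case for all $v\neq r$ and with $z(V)=0$. If the head lies outside the copy containing the tail, the capacity is $\epsilon_z(u,r)$ or $\epsilon_z(r,u)$, respectively.

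Finally, $\epsilon^*(u_1,v_1)$ is the minimum of $b-z$ over the $u\bar v$-sets missing $r$, and $\epsilon^*(u_2,v_2)$ is its minimum over the $v\bar u$-sets containing $r$. Choose $N\ge0$ with $N+\min(\epsilon_z(u,v),\epsilon_z(v,u))\ge M+1$. After truncation at $M+1$, these two capacities agree with

$$\epsilon_{z-N\chi_r}(u,v)\qquad\text{and}\qquad\epsilon_{z+N\chi_r}(v,u)+N,$$

respectively, since each expression adds $N$ to the values of just the unwanted sets. Thus at most three calls of the given oracle supply each capacity. This completes the proof of Theorem 1. ∎

**References**

[1] Cunningham, W. H. and Frank, A. (1985). A Primal-Dual Algorithm for Submodular Flows. *Math. Oper. Res.* **10** 251–262.

[2] Edmonds, J. and Giles, R. (1977). A Min-Max Relation for Submodular Functions on Graphs. *Ann. Discrete Math.* **1** 185–204.

[3] Fleischer, L., Iwata, S. and McCormick, S. T. (2002). A Faster Capacity Scaling Algorithm for Minimum Cost Submodular Flow. *Math. Programming* **92** 119–139.

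[4] Frank, A. (1982). An Algorithm for Submodular Functions on Graphs. *Ann. Discrete Math.* **16** 97–120.

[5] ——— (1984). Finding Feasible Vectors of Edmonds–Giles Polyhedra. *J. Combinatorial Theory* **B36** 221–239.

[6] ——— and Miklós, Z. (2012). Simple Push-Relabel Algorithms for Matroids and Submodular Flows. *Japan J. Indust. Appl. Math.* **29** 419–439.

[7] Fujishige, S. and Zhang, X. (1992). New Algorithms for the Intersection Problem of Submodular Systems. *Japan J. Indust. Appl. Math.* **9** 369–382.

[8] Goldberg, A. V. (1995). Scaling Algorithms for the Shortest Paths Problem. *SIAM J. Comput.* **24** 494–504.

[9] ——— and Tarjan, R. E. (1990). Finding Minimum-Cost Circulations by Successive Approximation. *Math. Oper. Res.* **15** 430–466.

[10] Iwata, S., McCormick, S. T. and Shigeno, M. (2000). A Fast Cost Scaling Algorithm for Submodular Flow. *Inform. Process. Lett.* **74** 123–128.

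[11] ———, ——— and ——— (2003). Fast Cycle Canceling Algorithms for Minimum Cost Submodular Flow. *Combinatorica* **23** 503–525.

[12] Kawase, Y. (2026). Top Trading Cycles with Indifferences under Matroid Constraints. arXiv:2609.32337.

[13] Lawler, E. L. and Martel, C. U. (1982). Computing Maximal "Polymatroidal" Network Flows. *Math. Oper. Res.* **7** 334–347.

[14] Schönsleben, P. (1980). Ganzzahlige Polymatroid-Intersektions-Algorithmen. Thesis, ETH Zürich.

[15] Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, Berlin.

[16] Shapley, L. and Scarf, H. (1974). On Cores and Indivisibility. *J. Math. Econom.* **1** 23–37.

[17] Suzuki, T., Tamura, A., Yahiro, K., Yokoo, M. and Zhang, Y. (2023). Strategyproof Allocation Mechanisms with Endowments and M-Convex Distributional Constraints. *Artificial Intelligence* **315** 103825.

[18] Wallacher, C. and Zimmermann, U. (1999). A Polynomial Cycle Canceling Algorithm for Submodular Flows. *Math. Programming* **86** 1–15.
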